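# Exact multi-link lookahead in decomposable Markov networks at the cost of scoring the clusters

Claude

*Autonomous unpublished manuscript*

**Abstract** A step of multi-link lookahead adds up to $\mu$ links to the chordal graph of a decomposable Markov network. With $n$ variables there can be on the order of $n^{2\mu}$ alternatives, but they are assembled from far fewer clusters. We ask whether the best alternative can be found at about the cost of scoring each cluster once, and prove that it can. Given a chordal graph with cliques of size at most $k$ and a family $\mathcal C$ of scored candidate clusters, a deterministic algorithm finds an exactly optimal step in time $2^{O(k+\mu)}|\mathcal C|\log^2 n$. No restriction is placed on the pattern of added links. For fixed $k$ and $\mu$, this gives a method that is optimal up to a factor $O(\log^2 n)$ on every current graph, among deterministic methods that access data through cluster entropies. Under the Exponential Time Hypothesis, the exponential dependence on $\mu$ is necessary. Under the same hypothesis, if links may also be deleted, no algorithm runs in time $f(\mu)|\mathcal C|^{o(\mu/\log\mu)}$, even for clusters of three variables.

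**Keywords** Decomposable Markov networks · Multi-link lookahead · Pseudo-independence · Chordal graphs · Parameterized complexity

## 1. Introduction

We consider one step of score-based search for a decomposable Markov network (DMN). In a *pseudo-independent* (PI) domain, a set of variables can be collectively dependent although its proper subsets display independence. No single link then reveals the dependence, and several must be added together.

Xiang and Lee (2006) studied the cost of such steps. For efficiency, they require the endpoints of the added links to be complete in the new graph. They show that the change in description length can then be computed from the *crux*, the union of the newly formed cliques. This makes each alternative cheap to evaluate, but the alternatives are still visited one by one. As they note, a brute-force triple-link step over 100 variables has more than $2\cdot10^{10}$ of them.

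Different alternatives share most of their clusters. This suggests a question: *once every cluster that might arise has been scored, how much work remains to find the best step?* We show that little remains, even without the restriction on endpoints.

1. The best addition of at most $\mu$ links can be found in time $2^{O(k+\mu)}|\mathcal C|\log^2n$, where $\mathcal C$ is the family of candidate clusters (Theorem 10).
2. For fixed $k$ and $\mu$, the resulting method is nearly optimal on each individual graph (Theorem 11). Its worst-case exponent in $n$ is no larger than that of the restricted search (Corollary 12).
3. Under the Exponential Time Hypothesis (ETH), no comparable result holds for steps that both add and delete links (Theorem 13).

Section 2 fixes terminology. Section 3 explains why no short list of moves achieves the same result. Section 4 introduces partial solutions called *patches*, and Section 5 uses them to find the best step. Section 6 treats optimality, and Section 7 discusses earlier work.

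## 2. Background

### 2.1. Chordal graphs and junction trees

Throughout, $G=(V,E)$ is the current chordal graph, $n=|V|\ge2$ and $\mu\ge1$. A *clique* is a maximal complete set, and $k$ is the size of the largest clique of $G$.

A *missing link* is a pair of nodes not adjacent in $G$, and $F(S)$ is the set of missing links inside $S\subseteq V$. For a set $M$ of missing links, $V(M)$ is its set of endpoints and $G+M$ is the graph obtained by adding it. An *$S$-component* is a connected component of $G-S$.

We use the following standard facts (Golumbic, 1980; Lauritzen, 1996).

**(F1)** A chordal graph has at most $n$ cliques. They can be arranged, in linear time, in a *junction tree*: a tree in which the cliques meeting any connected set of nodes form a subtree. The *separator* of a tree edge is the intersection of its two cliques, and may be empty. The unions of the cliques on the two sides of an edge intersect in its separator, and every link lies inside one of these unions.

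**(F2)** Gluing chordal graphs along a common complete set gives a chordal graph. The nodes of a chordal graph can be ordered, in linear time, so that the later neighbours of each node form a complete set. We fix such an order for $G$ and write $\pi(v)$ for the later neighbours of $v$. Thus $|\pi(v)|<k$, and $G$ has at most $2^kn$ complete sets.

**(F3)** If $G'$ is a proper subgraph of $G''$ on the same nodes and both are chordal, then some link of $G''$ can be added to $G'$ so that it stays chordal (Frydenberg & Lauritzen, 1989).

**(F4)** Let $x,y$ be nonadjacent in a chordal graph $G'$. Their common neighbours form a complete set $Z$. Adding the link $xy$ preserves chordality if and only if $x$ and $y$ are disconnected in $G'-Z$ (see Deshpande, Garofalakis, & Jordan, 2001). The only clique created is $Z\cup\{x,y\}$.

### 2.2. Scores

Let $m(G')$ be the number of cliques of a graph $G'$. We minimize scores of the form

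$$\Gamma(G')=\sum_{A\text{ complete in }G'}w(A)+\sum_{C\text{ clique of }G'}u(C)+g(m(G')),\tag{1}$$

where $w$, $u$ and $g$ are arbitrary real functions. Formula (1) makes sense for non-chordal graphs too, and we use it for them in intermediate computations.

The description length of Xiang and Lee (2006) has this form. We combine its two parts as $\lambda\Gamma_1+\Gamma_2$ with $\lambda\ge0$. The model length $\Gamma_1$ is $m\log_2m+\sum_C|C|\log_2n$, plus $t$ bits per free parameter. The data length $\Gamma_2$ is the number $K$ of cases times the entropy of the DMN.

Let $D_A$ be the configuration space of $A$, let $H(A)$ be its entropy, and put $\varphi(A)=\lambda t(|D_A|-1)+KH(A)$. The parameter and entropy terms together equal $\sum_C\varphi(C)-\sum_S\varphi(S)$, summed over cliques and separators. As in Srebro (2003), define

$$w(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\varphi(B),\tag{2}$$

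so that $\varphi(C)=\sum_{A\subseteq C}w(A)$. The cliques containing a complete set $A$ form a subtree, so $A$ lies in one more clique than separators. Hence the parameter and entropy terms equal the first sum in (1). The other terms are given by $u(C)=\lambda|C|\log_2n$ and $g(m)=\lambda m\log_2m$.

### 2.3. The lookahead problem

**Definition 1.** An *extension* is a set $L$ of at most $\mu$ missing links such that $G+L$ is chordal. A *candidate family* $\mathcal C$ is a family of subsets of $V$ that is closed under taking subsets and contains the complete sets of $G$. A graph is *admissible* if all its complete sets belong to $\mathcal C$. An extension $L$ is admissible if $G+L$ is.

The input is $G$, $\mu$, and a list of $\mathcal C$ with the values of $w$ and $u$. The task is to find an admissible extension minimizing $\Gamma(G+L)$. Section 6.1 treats the case where no list is supplied and all extensions compete.

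A candidate with more than $\mu$ missing links can never become complete, so we assume there is none. Every candidate then has at most $k+\mu$ nodes. Arithmetic on scores and on $O(\log n)$-bit words, and evaluation of $g$, take unit time.

To break ties, fix an order of the missing links. Write $M\prec M'$ if $\Gamma(G+M)<\Gamma(G+M')$, or if the scores are equal and the last link of $M\triangle M'$ belongs to $M'$. This is a total order. We denote the first admissible extension by $L^*$ and put $G^*=G+L^*$.

## 3. Limitation of evaluating moves one at a time

The requirement of complete endpoints can be costly. Let $b_1,\dots,b_n$ be independent fair bits with $n\ge6$, and let $x_i=(b_i,b_{i+1})$ with indices modulo $n$. Let $G$ be the path $x_1,\dots,x_n$. Here $H(A)$ is $2|A|$ minus the number of cyclically consecutive pairs in $A$. A chordal supergraph of $G$ therefore has entropy $n$ if it contains the link $x_1x_n$, and $n+1$ otherwise.

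The $n-2$ links $x_1x_3,\dots,x_1x_n$ achieve entropy $n$ with cliques of size three. Now suppose that the endpoints of an extension are complete and include $x_1$ and $x_n$. Successive endpoints must be at distance at most two along the path, since otherwise there is a chordless cycle. The extension therefore creates a clique of more than $n/2$ variables and adds $\Omega(n^2)$ links.

A better list of moves does not remove the difficulty. Call two links of an extension $L$ *tied* if they lie in a common clique of $G+L$. Suppose this relation connects $L$. Linusson and Restadh (2023, Lemma 3.8 and the proof of Proposition 3.12) show that $G$ and $G+L$ then span an edge of the chordal graph polytope. Consequently, for some weights $w$, with $u=g=0$, the graph $G+L$ is the only chordal graph that scores better than $G$.

When $G$ is empty, a triangulated polygon on any $\lfloor(\mu+3)/2\rfloor$ nodes is such an extension. So any list of moves that is fixed independently of the score and misses no improvement has $\Omega(n^{\lfloor(\mu+3)/2\rfloor})$ members. To do better, moves must be assembled from shared parts.

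## 4. Patches and their properties

We cut an extension along a complete set $S$. The number of $S$-components can be large, and an extension can join any of them, so we cannot keep one partial solution for each union of components. Lemma 2 limits the components that need individual attention. Proposition 5 shows when one partial solution can replace another. Lemma 6 uses this to discard all but a bounded number of them.

**Lemma 2.** *Let $ab$ be a missing link. All common neighbours of $a$ and $b$ in $G$ lie in $\pi(a)\cup\pi(b)$. If $a,b\in X$, then at most one $X$-component is adjacent to both, and such a component meets $\pi(a)\cup\pi(b)$.*

**Proof:** The earliest node of an induced path is an end of the path, because otherwise its two neighbours on the path would be adjacent by (F2). So every induced path from $a$ to $b$ has an interior node in $\pi(a)\cup\pi(b)$. Apply this to a path through a common neighbour, and to a shortest path whose interior lies in a given $X$-component. Two such shortest paths through different $X$-components would form a chordless cycle. □

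Call an $S$-component *open* if it is adjacent to both ends of a link of $F(S)$. By Lemma 2, a candidate $S$ has at most $\mu$ open components.

**Definition 3.** Let $S\in\mathcal C$ and let $M$ be a set of missing links. The *footprint* of $M$ at $S$ is the set of $S$-components that meet $V(M)$. Let $U(M)$ be the union of $S$ and these components. We call $M$ a *patch at $S$* if

1. $F(S)\subseteq M$ and $|M|\le\mu$;
2. $G+M$ is admissible;
3. $G+M$ induces a chordal graph on $U(M)$.

The *type* of the patch records $|M|$, the open components in its footprint, the number $m(G+M)$, and whether $S$ is a clique of $G+M$.

A patch may leave chordless cycles through open components outside its footprint. The patches at $\emptyset$ are exactly the admissible extensions.

**Definition 4.** Let $L$ be an admissible extension. Let $S$ be complete in $G+L$, and let $W$ be a union of components of $(G+L)-S$, possibly empty. If $M$ is the set of links of $L$ inside $S\cup W$, then $(S,M)$ is a *section* of $L$.

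The next proposition says that a section can be exchanged for any patch of the same type that avoids the components used by the rest of the extension.

**Proposition 5.** *Let $(S,M)$ be a section of an admissible extension $L$, and let $Y$ be the footprint of $L\setminus M$ at $S$.*

1. *$M$ is a patch at $S$ whose footprint is disjoint from $Y$.*
2. *Let $M'$ be a patch at $S$ of the same type, also with footprint disjoint from $Y$. Then $L'=M'\cup(L\setminus M)$ is an admissible extension, and $M'\prec M$ implies $L'\prec L$.*

**Proof:** (1) Each $S$-component is contained in $W$ or disjoint from it. A link of $L$ with an endpoint in $W$ lies inside $S\cup W$, and hence belongs to $M$. So the footprint of $M$ lies in $W$ and $Y$ lies outside $W$. Since $U(M)\subseteq S\cup W$, the graphs $G+M$ and $G+L$ agree on $U(M)$, which gives condition 3. Conditions 1 and 2 follow from $F(S)\subseteq M\subseteq L$.

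(2) Let $R$ be the union of the components in $Y$. Every link of $L\setminus M$ lies inside $S\cup R$ and has an endpoint in $R$. No link of $M$ or $M'$ has an endpoint in $R$. Hence $|L'|=|L|$ and $L\triangle L'=M\triangle M'$.

For $M_0\in\{M,M'\}$, put $G_0=G+M_0$ and $G_1=G_0+(L\setminus M)$. These graphs have three properties.

- In both, every neighbour of a node of $R$ lies in $S\cup R$.
- They agree on $V\setminus R$.
- The subgraph that each induces on $S\cup R$ does not depend on the choice of $M_0$.

*Admissibility.* A complete set of $G+L'$ that meets $R$ is complete in $G+L$. One that misses $R$ is complete in $G+M'$. In both cases it belongs to $\mathcal C$.

*Chordality.* The graph $G+L'$ is obtained by gluing along $S$ its induced subgraphs on $S\cup R$, on $U(M')$, and on $S\cup B$ for each remaining $S$-component $B$. The first is an induced subgraph of $G+L$. The second is chordal because $M'$ is a patch.

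If $B$ is not open, its set $S_B$ of neighbours in $S$ is complete in $G$. The graph on $S\cup B$ is then $G[B\cup S_B]$ glued along $S_B$ to a complete graph. If $B$ is open, equality of types shows that it lies outside the footprint of $M$ as well. It then contains no endpoint of $L$, and the graph on $S\cup B$ is an induced subgraph of $G+L$. By (F2), $G+L'$ is chordal.

*Score.* The *status* of a set $A$ in a graph records whether it is complete and whether it is a clique.

- If $A$ meets $R$, its statuses in $G_0$ and $G_1$ are determined on $S\cup R$. They do not depend on $M_0$.
- If $A$ misses $R$ and has a node outside $S$, that node has no neighbour in $R$. So $A$ has the same status in $G_0$ and $G_1$.
- If $A\subseteq S$, it is complete in both graphs, and can be a clique only if $A=S$. The set $S$ is a clique of $G_1$ exactly when it is a clique of $G_0$ and no node of $R$ is adjacent to all of $S$ in $G_1$. By equality of types, neither status depends on $M_0$.

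Thus the changes from $G_0$ to $G_1$ in the two sums of (1), and in $m$, do not depend on $M_0$. Since $m(G+M)=m(G+M')$, we also have $m(G+L)=m(G+L')$. Therefore

$$\Gamma(G+L')-\Gamma(G+L)=\Gamma(G+M')-\Gamma(G+M).$$

Together with $L\triangle L'=M\triangle M'$, this proves the last claim. □

We can now shorten any list of patches without knowing $L^*$. The proof uses the exterior algebra construction of representative families (Lovász, 1977; Fomin, Lokshtanov, Panolan, & Saurabh, 2016).

**Lemma 6.** *Suppose the $S$-components have distinct labels in $\{1,\dots,n\}$. There is a procedure Prune that takes a list of patches at $S$, with their scores, types and footprints, and retains at most $16^\mu$ of each type. It retains every listed $M$ for which $(S,M)$ is a section of $L^*$. Apart from sorting, it takes time $2^{O(\mu)}$ per patch.*

**Proof:** Fix, once for all calls, a prime $p$ with $n+4\mu<p\le2(n+4\mu)$. For $1\le i\le n+4\mu$, let $e_i=(1,i,\dots,i^{4\mu-1})\in\mathbb F_p^{4\mu}$. Any $4\mu$ of these vectors are independent.

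Pad the footprint of each patch $M$ to exactly $2\mu$ labels, using labels from $n+1,\dots,n+2\mu$. Let $z(M)$ be the exterior product of the corresponding vectors. It lies in a space of dimension $\binom{4\mu}{2\mu}\le16^\mu$. Within each type, scan the distinct patches in the order $\prec$. Retain $M$ when $z(M)$ is outside the span of the vectors already retained. Gaussian elimination gives the time bound.

Let $(S,M)$ be a section of $L^*$, and let $Y$ be the footprint of $L^*\setminus M$. Pad $Y$ to $2\mu$ labels from $n+2\mu+1,\dots,n+4\mu$, and let $y$ be the corresponding product. Then $z(M')\wedge y\ne0$ exactly when the footprint of $M'$ is disjoint from $Y$.

By Proposition 5 and the choice of $L^*$, this holds for $M$ and for no earlier patch of its type. So $z(M)$ is outside the span of the earlier vectors, and $M$ is retained. □

## 5. Finding the best extension

Lemmas 7 and 8 show that a patch can be tested and scored without traversing the graph. Algorithm 1 passes patches between candidates, and Proposition 9 shows that it assembles $L^*$ within $8\mu$ rounds. Theorem 10 collects the costs.

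We fix a rooted junction tree $\mathcal J$ of $G$. For each complete set $S$ of $G$ we fix a clique $c(S)\supseteq S$. Families of sets are stored in balanced search trees. All preprocessing in this section takes time $2^{O(k)}n\log n$.

### 5.1. Local evaluation of a patch

**Lemma 7.** *Given $X\subseteq V$ and $v\notin X$, one can compute in time $2^{O(|X|)}\log n$ a label in $\{1,\dots,n\}$, such that two nodes have the same label exactly when they lie in the same $X$-component.*

**Proof:** Consider deleting from $\mathcal J$ every edge whose separator is contained in $X$. Let $v,v'\notin X$. If a deleted edge lies between $c(\{v\})$ and $c(\{v'\})$, its separator separates $v$ from $v'$. Otherwise, choosing a node outside $X$ in each separator along the way gives a walk from $v$ to $v'$ in $G-X$. We therefore label $v$ by the top clique of the remaining subtree that contains $c(\{v\})$.

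To find that clique, it suffices to find, for each $T\subseteq X$, the deepest edge above $c(\{v\})$ with separator $T$. Number the cliques in preorder. If $d$ edges have separator $T$, the subtrees below them are $d$ intervals. Their ends cut the numbering into at most $2d+1$ segments, on each of which the answer is constant. We store these segments in advance and use binary search. □

**Lemma 8.** *Let $S\in\mathcal C$, $F(S)\subseteq M$ and $|M|\le\mu$. In time $2^{O(k+\mu)}\log n$, one can decide whether $M$ is a patch at $S$ and, if so, compute its score, type and footprint. There are $2^{O(k+\mu)}$ types at $S$.*

**Proof:** Lemma 7 gives the footprint and a membership test for $U=U(M)$.

*Complete sets.* For $xy\in M$, put $J_{xy}=V(M)\cup\pi(x)\cup\pi(y)$. This set has at most $2k+2\mu$ nodes. By Lemma 2, it contains every common neighbour of $x$ and $y$ in $G+M$. Inspecting subsets of the sets $J_{xy}$ thus lists all newly complete sets and shows which of them are cliques. The other cliques of $G+M$ are the cliques of $G$ that lie in no newly complete set.

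This decides admissibility. It also gives $\Gamma(G+M)$, $m(G+M)$ and the status of $S$ from the precomputed values for $G$. Moreover, $|m(G+M)-m(G)|\le\mu4^{k+\mu}$. As there are at most $\mu$ open components, the bound on types follows.

*Open components.* Let $|X|=O(k+\mu)$ and $ab\in F(X)$. By Lemma 2, we can find the $X$-component adjacent to both $a$ and $b$, if there is one, by trying each $v\in(\pi(a)\cup\pi(b))\setminus X$. The $X$-component of $v$ is adjacent to $a$ exactly when $v$ and $a$ lie in the same $(X\setminus\{a\})$-component. Lemma 7 decides this, and likewise for $b$. Taking $X=S$ identifies the open components.

*Chordality.* Start from $G[U]$, and repeatedly add a link of $M$ that preserves chordality. By (F3), this exhausts $M$ if and only if $(G+M)[U]$ is chordal.

To test a link $xy$ in the current graph $G'$, compute the set $Z\subseteq J_{xy}\cap U$ of common neighbours. Put $X=S\cup V(M)\cup Z$. Each $X$-component is contained in $U$ or disjoint from it, and contains no endpoint of $M$. Form a graph on $X\setminus Z$ by joining two nodes if they are adjacent in $G'$, or if both are adjacent to an $X$-component contained in $U$. It can be built by the search just described. The nodes $x$ and $y$ are connected in it exactly when they are connected in $G'-Z$, so (F4) completes the test. □

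### 5.2. Method

The new cliques of $G^*$ may be far apart. To carry a patch between them in a bounded number of rounds, we add shortcuts by the standard centroid decomposition.

Remove from $\mathcal J$ a clique that leaves subtrees of at most half its size, and recurse on these subtrees. For a clique $C$, let $\Lambda(C)$ list the cliques removed from the successive subtrees containing $C$, ending with $C$ itself. Then $|\Lambda(C)|\le1+\log_2n$. For two cliques $C,C'$, the first clique removed from the path between them belongs to $\Lambda(C)\cap\Lambda(C')$.

A *hub* of a complete set $S$ of $G$ is any subset of a clique in $\Lambda(c(S))$. Two candidates are *related* if one contains the other or one is a hub of the other. In particular, each candidate is related to itself.

**Algorithm 1.** *BestExtension*

```
Input: G, μ, and a scored candidate family.

for each candidate S, do
    if F(S) is a patch at S, then Table(S) := {F(S)};
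    else Table(S) := ∅;
repeat 8μ times
    for each candidate S, do
        List(S) := all patches at S of the form M ∪ M', where
            M ∈ Table(S), M' ∈ Table(S') and S' is related to S;
    for each candidate S, do Table(S) := Prune(List(S));
return the ≺-first member of Table(∅);
```

### 5.3. Correctness and complexity

**Proposition 9.** *Algorithm 1 returns $L^*$.*

**Proof:** Every member of $\mathrm{Table}(\emptyset)$ is an admissible extension, so it suffices to show that this table ends up containing $L^*$. All sections below are sections of $L^*$. Call a section $(S,M)$ *stored* if $M\in\mathrm{Table}(S)$.

For every $S$ complete in $G^*$, the section $(S,F(S))$ is stored initially. Lemma 6 gives the following rule.

> If $(S,M)$ and $(S',M')$ are stored, $S$ and $S'$ are related, and $(S,M\cup M')$ is a section, then it is stored one round later.

In particular, a stored section remains stored. This settles the case $L^*=\emptyset$, so assume $L^*\neq\emptyset$.

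*Marked cliques.* Call a clique of $G^*$ *new* if it contains a link of $L^*$. By (F3) and (F4), there are at most $\mu$ new cliques. Root a junction tree of $G^*$ at one of them. Mark the new cliques and their pairwise lowest common ancestors. The marked set is closed under lowest common ancestors and has at most $2\mu-1$ members.

For a clique $Q$ of this tree, let $V_Q$ be the union of the cliques in its subtree, and let $M_Q$ be the set of links of $L^*$ inside $V_Q$. If $Q$ is not the root, let $S_Q$ be its separator with its parent. By (F1), $(S_Q,M_Q)$ is a section, with $W=V_Q\setminus S_Q$. Similarly, for any children $Q_1,\dots,Q_s$ of a clique $P$,

$$\bigl(P,\;F(P)\cup M_{Q_1}\cup\dots\cup M_{Q_s}\bigr)\tag{3}$$

is a section, with $W=\bigcup_i(V_{Q_i}\setminus P)$. Taking all children gives $(P,M_P)$. By induction, $M_P$ is the union of the sets $F(C)$ over the new cliques $C$ in the subtree of $P$.

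*One transfer.* Let $P$ be marked, and let $Q'$ be a child of $P$ with $M_{Q'}\ne\emptyset$. The subtree of $Q'$ has a unique topmost marked clique $Q$. All its new cliques lie in the subtree of $Q$, so $M_{Q'}=M_Q$. We claim that if $(Q,M_Q)$ is stored, then $(S_{Q'},M_Q)$ is stored within three more rounds.

After one round, $(S_Q,M_Q)$ is stored, which suffices if $Q=Q'$. Otherwise neither $Q'$ nor the parent of $Q$ is new, so $S_Q$ and $S_{Q'}$ are complete in $G$. Choose

$$C\in\Lambda(c(S_Q))\cap\Lambda(c(S_{Q'}))$$

on the path of $\mathcal J$ between $c(S_Q)$ and $c(S_{Q'})$. By (F1), every path of $G$ from $S_Q$ to $S_{Q'}$ meets $C$. The set $T=C\cap V_{Q'}$ is a hub of both separators. If $(T,M_Q)$ is a section, two more applications of the rule prove the claim.

Let $W$ be the union of the components of $G^*-T$ that meet $V_Q$. Suppose that $W\not\subseteq V_{Q'}$, and take a shortest path $v_0,\dots,v_s$ in $G^*-T$ from $V_Q$ to $V\setminus V_{Q'}$. Only $v_0$ lies in $V_Q$, and only $v_s$ lies outside $V_{Q'}$. By (F1), $v_0\in S_Q$ and $v_{s-1}\in S_{Q'}$.

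Each link of the path $v_0,\dots,v_{s-1}$ lies inside $V_{Q'}$ but not inside $V_Q$. Since $M_{Q'}=M_Q$, it is a link of $G$. This path therefore meets $C$, and hence $T$, a contradiction. Thus $V_Q\subseteq T\cup W\subseteq V_{Q'}$. The links of $L^*$ inside $T\cup W$ are then exactly $M_Q$, and the claim follows.

*Counting rounds.* A fourth round merges $M_{Q'}$ into any stored section of the form (3). Perform these transfers one after another, from the bottom of the tree upwards. There is one for each marked clique other than the root. After at most $4(2\mu-2)$ rounds, $L^*$ is stored at the root. One more round stores the section $(\emptyset,L^*)$. □

**Theorem 10.** *For every score of the form (1), an optimal admissible extension can be found deterministically in time $2^{O(k+\mu)}|\mathcal C|\log^2n$.*

**Proof:** Correctness is Proposition 9. By Lemmas 6 and 8, each table has $2^{O(k+\mu)}$ members. Each candidate has at most $2^{k+\mu}$ subsets and at most $2^k(1+\log_2n)$ hubs. A round therefore forms $2^{O(k+\mu)}|\mathcal C|\log n$ unions.

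Each union costs $2^{O(k+\mu)}\log n$ for testing, sorting and pruning, because $\log|\mathcal C|=O((k+\mu)\log n)$. There are $8\mu$ rounds. Preprocessing is absorbed since $|\mathcal C|\ge n$. □

Since $2^k\le|\mathcal C|$, the time is also $2^{O(\mu)}|\mathcal C|^{O(1)}$, with no assumption on clique size. Taking $G$ empty gives the best admissible DMN with at most $\mu$ links in time $2^{O(\mu)}|\mathcal C|\log^2n$.

## 6. Optimality of the method

Theorem 11 determines the cost of unrestricted lookahead on each graph, and Corollary 12 gives the worst case. Theorem 13 shows that the exponential dependence on $\mu$ and the exclusion of deletions are both needed.

### 6.1. Lookahead over all extensions

Let $\mathcal C^*$ consist of the sets that are complete in $G+L$ for at least one extension $L$, and put $N=|\mathcal C^*|$. This is the smallest candidate family for which all extensions are admissible.

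We use the description length of Section 2.2. An algorithm knows $K$ and the variable domains, and otherwise accesses the data by querying entropies $H(A)$. As in the analysis of Xiang and Lee (2006), a query costs the size of the cluster's table, which is $2^{|A|}$ for binary variables. Reading $G$ costs at least $n$.

**Theorem 11.** *Fix $k$, $\mu$ and a bound on the number of values per variable.*

1. *For every $G$ and every data set, a best extension can be found at cost $O(N\log^2n)$.*
2. *For every $G$, there is a binary data set on which every correct deterministic algorithm has cost $\Omega(N)$.*

**Proof:** (1) We use a theorem of Bagan (2006) and Courcelle (2009). For a fixed monadic second-order formula with one free set variable, and graphs of bounded treewidth, the satisfying sets can be listed in time $O(n\log n)$ plus time linear in their total size.

The graph $G$ has treewidth $k-1$. A set $S$ belongs to $\mathcal C^*$ exactly when there are nodes $x_1,y_1,\dots,x_\mu,y_\mu$ with the following property: after joining each pair $x_i\ne y_i$, the set $S$ is complete and no set of nodes induces a cycle of length at least four. This is a monadic second-order condition, so $\mathcal C^*$ can be listed in time $O(N\log n)$. Query the entropy of each member, compute $w$ by (2), and apply Theorem 10.

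(2) Let $K$ be a multiple of $2^n$ that exceeds $\lambda\Gamma_1$ for every chordal graph on $V$. Run the algorithm on $K$ cases spread uniformly over all binary configurations, and let $L_0$ be its answer.

Suppose $S\in\mathcal C^*$ is not complete in $G+L_0$. Consider instead $K$ cases spread uniformly over the configurations with even parity on $S$. For $|S|\ge3$, this makes $S$ a full PI subdomain. Now $H(A)=|A|-1$ if $S\subseteq A$, and $H(A)=|A|$ otherwise. The data length is $K(n-1)$ when $S$ is complete and $Kn$ when it is not. By the choice of $K$, the answer $L_0$ is wrong for these data.

The original run must therefore have queried a superset of $S$. A query of cost $2^{|A|}$ covers $2^{|A|}$ subsets, and $G+L_0$ has at most $2^{k+\mu}n$ complete sets. The cost is thus at least $\max(n,\;N-2^{k+\mu}n)=\Omega(N)$. □

The value of $N$ depends strongly on $G$. On a path, no link of an extension can span more than $\mu+1$ steps, so $N=O(n)$. The next result bounds the worst case and does not need the enumeration theorem.

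**Corollary 12.** *Let $r$ be the largest integer with $\binom r2\le\mu$. Given unit-time access to $w$ and $u$, a best extension can be found in time $2^{O(k\sqrt\mu+\mu)}n^r\log^2n$. For the empty graph, $N\ge\binom nr$.*

**Proof:** Let $\mathcal C$ consist of all sets with at most $\mu$ missing links. Such a set contains no $r+1$ pairwise nonadjacent nodes. Chordal graphs are perfect, so it is a union of $r$ complete sets of $G$, some possibly empty. Hence $\mathcal C$ can be listed by examining at most $(2^kn)^r$ unions, and Theorem 10 applies. In the empty graph, completing any $r$ nodes is an extension. □

These last moves have complete endpoints. The restricted search thus already examines $\Omega(n^r)$ moves, and dropping the restriction does not raise the worst-case exponent. Table 1 gives some values.

**Table 1** Worst-case exponent of $n$ for exact lookahead, with bounded clique size

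| $\mu$ | 3 | 5 | 9 | 14 |
|---|---|---|---|---|
| Enumerating all extensions | 6 | 10 | 18 | 28 |
| Lower bound for any fixed list of moves (Section 3) | 3 | 4 | 6 | 8 |
| Algorithm 1 | 3 | 3 | 4 | 5 |

### 6.2. Lookahead with deletions

ETH asserts that 3-SAT on $n$ variables requires time $2^{\Omega(n)}$. We use two of its consequences.

- Constraint satisfaction with $h$ two-variable constraints and domain size $d$ has no algorithm with time $f(h)d^{o(h/\log h)}$, for any computable $f$ (Marx, 2010; Karthik, Marx, Pilipczuk, & Souza, 2024).
- Three-colouring a graph with $h$ links has no algorithm with time $2^{o(h)}$ (Impagliazzo, Paturi, & Zane, 2001).

**Theorem 13.** *Assume ETH. The following hold even if $u=g=0$ and every candidate has at most three nodes.*

1. *For no computable $f$ can one decide in time $f(\mu)|\mathcal C|^{o(\mu/\log\mu)}$ whether at most $\mu$ additions and deletions turn $G$ into an admissible chordal graph with lower score.*
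2. *With additions alone, an optimal admissible extension cannot be found in time $2^{o(\mu)}|\mathcal C|^{O(1)}$.*

**Proof:** Take a constraint satisfaction instance. Give each occurrence of a variable its own copy, and arrange all copies on a cycle, with the copies of each variable consecutive. Put an equality constraint between consecutive copies of one variable, and an always-true constraint between other consecutive copies. This triples the number of constraints. We may therefore assume that the constraint multigraph is connected and 3-regular, with $h$ constraints and $q=2h/3$ variables.

*Construction.* A *diamond* consists of two triangles sharing a link. It is *intact* in a graph if all five of its links are present. Giving it *reward* $c>0$ means setting $w=-c$ on both triangles and $w=c$ on the shared link. These three sets contribute $c$ to $-\Gamma$ if the diamond is intact, and at most $0$ otherwise. They contribute exactly $0$ if the shared link is absent.

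Create a node $\rho$, and nodes $z_e,z'_e$ for each constraint $e$. Create a *port* $x(v,i,e)$ for each variable $v$, value $i$, and constraint $e$ on $v$. Put $\alpha=2h+1$ and $\beta=3h$.

- For each pair $(v,i)$, with ports $x_1,x_2,x_3$, the *value diamond* has triangles $\{\rho,x_1,x_2\}$ and $\{\rho,x_2,x_3\}$. Its reward is $\beta$.
- For each constraint $e$ on $v,v'$ and each pair $(i,i')$ that it allows, put $x=x(v,i,e)$ and $x'=x(v',i',e)$. The *pair diamond* has triangles $\{z_e,x,x'\}$ and $\{z'_e,x,x'\}$. Its reward is $\alpha$.
- Each link $\rho z_e$ has $w=-\alpha$.

All other weights are zero. Let $\mathcal C$ consist of the singletons and all subsets of these triangles and links, so that $|\mathcal C|=O(hd^2)$. Let the links of $G$ be those of the value diamonds together with the links $\rho z_e$. This graph is chordal and admissible. Put $\mu=5q+5h\le9h$.

*A solution gives an improvement.* Given a satisfying assignment, delete the links of its $q$ value diamonds and add those of its $h$ pair diamonds. The added diamonds are node-disjoint, and each is attached to the rest of the graph only by $\rho z_e$. The result is chordal and admissible, and the score falls by $\alpha h-\beta q=h$.

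*An improvement gives a solution.* Let $G'$ be any admissible chordal graph with $\Gamma(G')<\Gamma(G)$. The nodes $z_e,z'_e$ are nonadjacent, so their common neighbours form a complete set. Ports for different values of one variable are never adjacent. Hence at most one pair diamond of $e$ is intact.

Call $e$ *active* if it has an intact pair diamond and the link $\rho z_e$ is present. The sets associated with $e$ contribute at most $2\alpha$ to $-\Gamma(G')$ if $e$ is active, and at most $\alpha$ otherwise. They contribute $\alpha$ to $-\Gamma(G)$.

If an active constraint $e$ uses a port $x$, then the link $\rho x$ is absent, because $\{\rho,z_e,x\}\notin\mathcal C$. The value diamond of $x$ is therefore broken. With $s$ active constraints and $b$ broken value diamonds, counting ports gives $2s\le3b$. Also

$$0<\Gamma(G)-\Gamma(G')\le\alpha s-\beta b=s-h(3b-2s).$$

Since $s\le h$, we conclude that $3b=2s>0$. So every port of every broken value diamond is used by an active constraint.

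Thus, if the diamond of $(v,i)$ is broken, all three constraints on $v$ are active and use the value $i$. That value is unique, and each neighbour of $v$ also has a broken diamond. By connectivity, the broken diamonds define an assignment satisfying every constraint. As $\mu=\Theta(h)$, statement 1 follows.

For statement 2, apply the construction to three-colouring. There are then $O(h)$ candidate links. Start from the empty graph, with $\mu$ equal to their number. An optimal extension is an optimal admissible chordal graph. By the argument above, its score is below $\Gamma(G)$ exactly when a colouring exists. □

## 7. Related work

Xiang, Wong, and Cercone (1997) introduced multi-link lookahead for PI domains. Xiang and Lee (2006) localized the evaluation of a single move. For their moves, the new cliques in the proof of Proposition 9 form the generating collection of the crux, and the bound on their number is their Proposition 7.

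Deshpande, Garofalakis, and Jordan (2001) list all valid single-link additions in time $O(n^2)$. Green and Thomas (2013) give special multi-link moves for sampling. Linusson and Restadh (2023) describe the polytope edges used in Section 3. Pérez, Blum, and Lozano (2018) use integer programming for the NP-hard problem of optimally enlarging the cliques of a decomposable graph by one node. We know of no earlier algorithm for the best $\mu$-link extension whose time is polynomial in the candidate list with a degree independent of $\mu$.

The closest complexity results concern Bayesian networks. Ordyniak and Szeider (2010) show that local search by additions alone is polynomial, because an improving set of arcs can be reduced to arcs entering one node. Section 3 shows that DMNs admit no such reduction to one cluster. They also prove W[1]-hardness for additions with deletions. The proof of Theorem 13 follows their pattern of paying for chosen values and rewarding compatible pairs.

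Grüttemeier and Komusiewicz (2022) learn a Bayesian network with at most $\mu$ arcs in time $2^{O(\mu)}$ times a polynomial. They show that bounding the links of its moral graph instead is W[1]-hard. By Theorem 10, the latter bound is tractable for decomposable models, even from an arbitrary starting graph.

Dynamic programming over a list of possible cliques is familiar from Bouchitté and Todinca (2001). Fomin and Villanger (2013) obtain a square-root exponent by counting nearly complete potential cliques, and the count in Corollary 12 is in that spirit. Those methods concern minimal triangulations, which never join distinct components across a chosen separator. A chordal graph is its own only minimal triangulation, so lookahead lies outside their scope. Proposition 5 is what allows components to be joined, by making the known technique of representative families applicable.

## 8. Conclusion

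For fixed clique size and lookahead depth, the cost of exact multi-link lookahead is governed, up to logarithmic factors, by the number of clusters that can arise. This holds on every current graph and for the full description length. Requiring complete endpoints can exclude useful steps, and it does not lower the worst-case exponent. Allowing deletions within the same step, by contrast, forces a nearly linear exponent under ETH.

The results are theoretical. The constants in $2^{O(k+\mu)}$ have not been optimized, and the algorithm has not been tested experimentally. The lower bound of Theorem 11 concerns access through cluster entropies and does not cover methods that process the cases directly.
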